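\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Vrep}{V^{\mathrm{rep}}}
\newcommand{\Vobs}{V^{\mathrm{obs}}}
\newcommand{\Vsec}{V^{\mathrm{sec}}}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal incentives without testing:\\ A self-reporting approach to Stackelberg mean field games\\ for epidemics with risk-neutral agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

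\begin{document}
\maketitle

\begin{abstract}
Stackelberg mean field models of epidemic control pay each agent according to their full health record, which a regulator does not observe. We show that this information can be dispensed with. We consider finite state epidemics with contact factor control and one susceptible state. The agents are risk neutral and know their own health, and the regulator selects the equilibrium. Suppose that the transmission rate carries a random fluctuation, however small, which is hidden from the agents, is revealed afterwards, and has a support with nonempty interior. If payments are not capped, one unverifiable yes-or-no answer per agent gives the regulator the same optimal value as the observation of every health record. In the deterministic model, the regulator can create the fluctuation by giving secret guidelines to a fraction $\varepsilon$ of the population, and it then needs no data other than the answers. An explicit payment rule with stakes at most $L$ comes within $O(\varepsilon+(\varepsilon L)^{-1/9})$ of the full information value. In the SIR example of Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere a fixed loss remains when $\varepsilon(1+L)$ is small, so $1/\varepsilon$ is the right scale for the stakes.
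\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 92D30, 49N80, 91A16, 91B41, 91B03.}

\section{Introduction}

A government that wants its citizens to limit their contacts during an epidemic can rarely watch what they do. Contract theory suggests paying them according to outcomes instead. Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{ACDL} carried out this program for compartmental models. A regulator announces contact guidelines and a terminal payment, and a continuum of agents responds with a mean field Nash equilibrium.

The payment in \cite{ACDL} is a function of the agent's entire health record. This record is hardly easier to observe than the agent's behavior. Collecting it would take continuous testing of the whole population, and a payment that penalizes infection gives the agents a reason to hide it. The role of testing is among the questions left open in \cite[Section 5]{ACDL}.

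We ask how much the regulator loses if it cannot test anybody and has to rely on what the agents choose to say. For risk-neutral agents and uncapped payments, we find that it loses nothing as soon as the epidemic carries a small but nondegenerate amount of hidden aggregate uncertainty. We begin by explaining why on the simplest example.

\subsection{The SIR game with private health status}
\label{sec:intro-SIR}

Each agent is Susceptible ($S$), Infected ($I$) or Removed ($R$), and chooses a contact factor $\alpha_t\in[0,1]$. A susceptible agent is infected at rate $\alpha_tm_t$, where the force of infection is
\[
m_t=\theta_t\,\beta\int a\,\rho_t(da,I)
\]
and $\rho_t$ is the joint law of actions and states. Agents bear a cost for being sick and for departing from the guidelines. They ignore the harm their infection does to others, and the purpose of the payment is to correct this. The model of \cite{ACDL} has $\theta\equiv1$.

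Suppose that only the agent knows their own state. When $\theta\equiv1$, asking about it is useless: every agent sends the message that pays the most, whatever happened to them. Now let $\theta$ be random and hidden until the end of the epidemic. An agent who stayed healthy has some evidence that transmission was low, and an agent who fell ill has some evidence that it was high. The regulator can therefore attach a bet on $\theta$ to the statement ``I stayed healthy''.

Such bets seem to give the wrong incentive. They reward information, and an agent gathers information by making contacts. Indeed, someone who observed a Poisson process of intensity $m_t$ without interruption could thin it and forge, without knowing $m$, a health record with exactly the law of that of any more cautious agent. No payment could tell the two apart.

What prevents this is that \emph{infection interrupts the observation}. Until they are susceptible again, infected agents learn nothing about $m$ from their own health. Hence they cannot imitate an agent who remained at risk. We show that this single fact makes every change in the incidence of infection statistically detectable from self-reports alone.

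\subsection{Related literature}

\subsubsection{Contract theory with a mean field of agents}
Problems with one principal and a continuum of agents were studied in \cite{EMP} for diffusions and in \cite{CWcontract} for finite state spaces, the latter building on the weak formulation of \cite{CWext}. The limit from finitely many agents is treated in \cite{Djete}. The epidemic model of \cite{ACDL} has been followed by work on numerical methods \cite{DL} and on budget constraints \cite{LD}. The contracts of \cite{EMP,CWcontract,Djete,ACDL} are written on the state of each agent, which the principal observes.

\subsubsection{Testing and partial information in epidemic games}
In \cite{HMPW} a government combines a tax with a testing policy that reduces the uncertainty about the aggregate epidemic. Imperfect testing and enforcement are studied in \cite{PT}, and agents who are unsure of their own status in \cite{Olmez,DV}. Our agents know their status, as in \cite{ACDL}, and it is the regulator who does not. The classical remedy for this is auditing \cite{Townsend}, which requires verifiable evidence. We use none.

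\subsubsection{Mechanism design with correlated information}
The idea of eliciting private information through bets on a correlated signal is due to Cr\'emer and McLean \cite{CM}; see also \cite{RS,MR}. These results take the distribution of types as given and need an independence condition on beliefs. Here the agents choose their own information, and the condition fails: the belief of an isolated agent is an average of the beliefs of an exposed one.

The closest earlier works are those of Obara \cite{Obara}, Rahman and Obara \cite{RO} and Rahman \cite{Rahman}, who allow hidden actions. From them we take the principle that a behavior can be enforced when deviations from it are statistically detectable. From \cite{Rahman} we also take the device of giving secret instructions to one agent in order to check the reports of another. In control theory, the use of a private excitation to expose false measurements is known as dynamic watermarking \cite{SK}. Whether deviations are detectable is a question about the comparison of experiments \cite{Blackwell}, and we answer it for controlled epidemics.

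\subsection{Contributions and paper structure}

All our results concern risk-neutral agents and a regulator who selects the equilibrium. There is one susceptible state, while the course of the disease after infection is an arbitrary finite Markov chain. This covers the SIR and SEIRD models of \cite{ACDL}, with or without loss of immunity.

Our first result is Theorem~\ref{thm:main}. If $\theta$ is hidden until the end and its support has nonempty interior, one yes-or-no question per agent yields the same value as full surveillance. Moreover, every feasible course of the epidemic can be approximated in equilibrium. The key step is a rigidity property of self-reports, Proposition~\ref{prop:rigid}. The equality of values persists when finitely many noisy bulletins about the epidemic are published along the way.

The second result, Theorem~\ref{thm:secret}, concerns the deterministic model. A regulator who observes nothing but the answers approaches the full information value by giving secret guidelines to a fraction $\varepsilon$ of the population. The payment rule is explicit, and the loss vanishes when $\varepsilon\to0$ and the stakes are large compared with $1/\varepsilon$. Theorem~\ref{thm:gap} shows, in the SIR example of \cite{ACDL}, that this scale cannot be improved.

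Section~\ref{sec:model} introduces the model and states the first result. Section~\ref{sec:secret} presents the explicit mechanism, and Section~\ref{sec:SIR} treats the SIR example. The proofs are collected in the appendices.

\section{The model}
\label{sec:model}

\subsection{Preliminaries}

We fix a horizon $T>0$, a finite state space $E$ and an initial law $p^0$. Probability vectors are rows, $|\cdot|$ is the $\ell^1$ norm, and $\one_i$ denotes both the indicator of state $i$ and the corresponding row vector. The letter $C$ denotes a constant that depends only on the data of the model and may change from line to line. The following two hypotheses are in force throughout.

\begin{hypothesis}[Structure of the epidemic]\label{hyp:epi}\leavevmode
\begin{itemize}
\item[(i)] There are two distinguished states $S\ne\iota$. An agent with contact factor $\alpha\in[0,1]$ jumps from $S$ to $\iota$ at rate $\alpha m_t$. We call this jump an infection. All other transitions are governed by a constant $Q$-matrix $Q$ whose row $S$ is zero.
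\item[(ii)] The force of infection is $m_t=\theta_t\sum_i\beta_i\int a\,\rho_t(da,i)$, where $\beta_i\ge0$, $\beta_S=0$ and $\sum_i\beta_ip^0(i)>0$. The factor $\theta$ is a random continuous function, common to all agents, with values in a bounded interval $(0,\bar\theta]$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}[Structure of the costs]\label{hyp:cost}\leavevmode
\begin{itemize}
\item[(i)] A guideline is a measurable map $\lambda:[0,T]\to[0,1]^E$. The running cost of an agent is $\frac c2(\lambda^{(S)}_t-\alpha)^2$ in state $S$ and $\frac12(\lambda^{(i)}_t-\alpha)^2+g(i)$ in state $i\neq S$, where $c>0$ and $g\ge0$. The utility of a terminal payment is $U(\xi)=\xi$.
\item[(ii)] Besides the payments, the regulator bears the cost $\int_0^T(c_0(t,p_t)+f_0(t,\lambda_t))dt+C_0(p_T)$, where $p_t$ is the state distribution. The functions $c_0,f_0,C_0$ are bounded and measurable, and Lipschitz in $p$ or $\lambda$ uniformly in $t$.
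\end{itemize}
\end{hypothesis}

Agents observe their own state and nothing else. Outside $S$, the contact factor affects neither their transitions nor their information, and no payment can depend on it. Following the guideline is then a dominant action, and we build this into the model. Setting $g(S)=0$, the running cost becomes
\[
f(t,x,\alpha)=\tfrac c2(\lambda^{(S)}_t-\alpha)^2\one_S(x)+g(x),
\]
and the force of infection becomes $\theta_tb_t(p_t)$, with $b_t(p):=\sum_i\beta_i\lambda^{(i)}_tp(i)$.

We describe behavior in the weak formulation, allowing private randomization. Let $\mathcal A$ be the set of measurable maps $[0,T]\to[0,1]$ with the weak topology of $L^2$. It is compact and metrizable. Let $\Omega=D([0,T];E)\times\mathcal A$, with the Skorokhod topology on the first factor and canonical element $(X,\alpha)$. Let $\mathcal F_t$ be generated by $(X_s,\int_0^s\alpha_r\,dr)_{s\le t}$. We fix a predictable version of $\alpha$ and call $\chi_t:=\alpha_t\one_S(X_{t-})$ the exposure.

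A \emph{strategy} is a probability $P$ on $\Omega$ under which $X_0$ has law $p^0$, the jumps out of each $i\ne S$ have the $(\mathcal F_t)$-intensities given by $Q$, and infections have intensity $\chi_t$. Thus $P$ describes a decision rule facing a unit force of infection. A \emph{force} is a bounded measurable function $m\ge0$ on $[0,T]$. Facing $m$, the same rule produces the law
\begin{equation}\label{eq:lik}
P_m:=\cE_m\cdot P,\qquad \cE_m:=\prod_\tau m_\tau\,\exp\Big(\int_0^T(1-m_t)\chi_t\,dt\Big).
\end{equation}
Here and below, $\tau$ runs over the infection times. By Girsanov's theorem \cite{Bremaud}, infections have intensity $m_t\chi_t$ under $P_m$, and the other intensities are unchanged. We write
\[
p_t(P,m):=P_m(X_t=\cdot),\qquad \varphi_t(P,m):=m_t\,\E^{P_m}[\chi_t],\qquad \cC(P,m):=\E^{P_m}\!\int_0^Tf(t,X_t,\alpha_t)dt
\]
for the state distribution, the incidence and the agent's cost. The Kolmogorov equation $\dot p=pQ+\varphi(\one_\iota-\one_S)$ gives
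\begin{equation}\label{eq:duhamel}
p_t=p^0e^{tQ}+\int_0^t\varphi_s\big(\one_\iota e^{(t-s)Q}-\one_S\big)ds .
\end{equation}
In particular, whatever the strategy and the force,
\begin{equation}\label{eq:b0}
\sum_i\beta_ip_t(i)\ \ge\ \tilde b_t:=\sum_i\beta_i(p^0e^{tQ})(i)\ \ge\ b_*:=\min_{s\le T}\tilde b_s>0 .
\end{equation}
If the whole population uses $P$, the force of infection is the solution $M(\lambda,P,\theta)$ of $m_t=\theta_tb_t(p_t(P,m))$. It exists and is unique by Lemma~\ref{lem:basic}.

\subsection{The Stackelberg game with self-reports}

\begin{definition}\label{def:mech}
A self-report mechanism consists of a guideline $\lambda$, closed intervals $W_1,\dots,W_n\subset[0,T]$, a constant $\xi_0$ and bounded measurable functions $\xi_1(\theta),\dots,\xi_n(\theta)$. At time $T$ each agent draws an index $j$ uniformly at random and is asked:
\[
\text{``Were you susceptible throughout $W_j$?''}
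\]
Then $\theta$ is revealed. The agent receives $\xi_0+\xi_j(\theta)$ for the answer yes and $\xi_0$ for the answer no. The stake of the mechanism is $\max_{j\ge1}\sup|\xi_j|$.
\end{definition}

The answer is never checked. We let $R_j=1$ if the agent plans to answer yes to question $j$, and $R_j=0$ otherwise. We denote by $\Sigma$ the set of laws of $(X,\alpha,R)$ on $\Omega\times\{0,1\}^{\mathbb N}$ whose first marginal is a strategy, with the weak topology. Thus the answers may depend in any way on the agent's record and past actions. We define $P_m$ for $P\in\Sigma$ by \eqref{eq:lik}. Facing the forces $m(\theta)$, an agent who uses $P\in\Sigma$ has the expected cost
\begin{equation}\label{eq:J}
J(P;m(\cdot))=\E\Big[\cC(P,m(\theta))-\xi_0-\frac1n\sum_{j=1}^n\xi_j(\theta)\,P_{m(\theta)}(R_j=1)\Big],
\end{equation}
where $\E$ averages over $\theta$. We call $P\in\Sigma$ an \emph{equilibrium} if it minimizes $J(\,\cdot\,;M(\lambda,P,\cdot))$ over $\Sigma$.

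The value $\Vrep$ is the infimum of the regulator's expected cost, payments included, over self-report mechanisms and their equilibria satisfying the participation constraint $J\le\kappa$. As in \cite{EMP,Djete}, the regulator selects the equilibrium. Unlike \cite{ACDL}, we do not require it to be unique. The \emph{full information value} $\Vobs$ is defined in the same way, except that the payment may be any integrable function of $\theta$, the question, the answer and the whole record $X$.

Payments cancel when the costs of the regulator and of the agents are added. Define the social cost and its infimum over guidelines and strategies by
\begin{gather*}
\cG(\lambda,P,m):=\int_0^T\big(c_0(t,p_t(P,m))+f_0(t,\lambda_t)\big)dt+C_0(p_T(P,m))+\cC(P,m),\\
G^*:=\inf_{\lambda,P}\E\,\cG\big(\lambda,P,M(\lambda,P,\theta)\big).
\end{gather*}
In an equilibrium the regulator's cost is $\E\,\cG-J$. Changing $\xi_0$ does not affect the equilibria, so $J$ can always be set equal to $\kappa$. In particular,
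\begin{equation}\label{eq:trivial}
\Vrep\ge\Vobs\ge G^*-\kappa .
\end{equation}

\subsection{Analysis of the game with self-reports}

\begin{hypothesis}[Nondegenerate uncertainty]\label{hyp:noise}
The support of the law of $\theta$ has nonempty interior in $C([0,T])$.
\end{hypothesis}

The uncertainty may be arbitrarily small. An example is $\theta_t=1+s\tanh(Z_{1+t})$, where $Z$ is a Brownian motion and $s\in(0,1)$.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:epi}, \ref{hyp:cost} and \ref{hyp:noise}.
\begin{itemize}
\item[(i)] Let $\lambda^\circ$ be a guideline and $P^\circ$ a strategy. Let $p^\circ$ and $\cG^\circ$ be the random state flow and social cost obtained when the population uses them. For every $\zeta>0$ there are a self-report mechanism and an equilibrium whose state flow $p$ and social cost $\cG$ satisfy
\[
\E\sup_{t\le T}|p_t-p^\circ_t|\le\zeta,\qquad \E\,\cG\le\E\,\cG^\circ+\zeta .
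\]
\item[(ii)] $\Vrep=\Vobs=G^*-\kappa$.
\end{itemize}
\end{theorem}

The theorem rests on the following property. Agents who reproduce the answers of a truthful population, whatever the force of infection, must have the same state distribution as that population.

\begin{proposition}[Rigidity of self-reports]\label{prop:rigid}
Let $(W_j)_{j\ge1}$ enumerate the nondegenerate closed subintervals of $[0,T]$ with endpoints in $T\mathbb Q$. Let $P^\circ$ be a strategy under which $\alpha\ge\mu$ for a constant $\mu>0$. Let $P\in\Sigma$ satisfy
\begin{equation}\label{eq:mimic}
P_m(R_j=1)=P^\circ_m(X=S\text{ on }W_j),\qquad j\ge1,
\end{equation}
for all $m$ in a nonempty open subset of $C([0,T];(0,\infty))$. Then $p(P,m)=p(P^\circ,m)$ for every force $m$.
\end{proposition}

The agents need not be kept completely in the dark. Suppose that bulletins $Y_1,\dots,Y_d$, with values in a finite set, are published at dates $t_1<\dots<t_d$. Given $\theta$ and the earlier bulletins, $Y_l$ is drawn from a law $\pi_l(\cdot\,|\,p_{t_l})$. We assume that $\pi_l$ is Lipschitz in $p_{t_l}$ and bounded below by a positive constant. Guidelines and actions may depend on the bulletins already published. Answers and payments may depend on all of them.

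\begin{corollary}\label{cor:bulletins}
Under the hypotheses of Theorem~\ref{thm:main}, the equality $\Vrep=\Vobs$ also holds in the game with bulletins.
\end{corollary}

\section{An explicit mechanism for the deterministic model}
\label{sec:secret}

Theorem~\ref{thm:main} gives no bound on the stakes, and it requires the regulator to learn $\theta$. In this section we take $\theta\equiv1$, as in \cite{ACDL}, and address both points.

For a guideline $\lambda$ and $a\in\mathcal A$, let $p=p^{\lambda,a}$ solve
\begin{equation}\label{eq:ode}
\dot p_t=p_tQ+a_t\,b_t(p_t)\,p_t(S)\,(\one_\iota-\one_S),\qquad p_0=p^0,
\end{equation}
and set
\[
G(\lambda,a):=\int_0^T\Big(c_0(t,p_t)+f_0(t,\lambda_t)+\sum_ip_t(i)f(t,i,a_t)\Big)dt+C_0(p_T).
\]

\begin{proposition}\label{prop:det}
If $\theta\equiv1$, then $G^*=\inf_{\lambda,a}G(\lambda,a)$ and $\Vobs=G^*-\kappa$.
\end{proposition}

This reduction is essentially that of \cite{CWcontract} and \cite[Appendix B]{ACDL}. It identifies $\Vobs$ with the value studied in the SIR example of \cite{ACDL}, for guidelines restricted to $[0,1]$.

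\subsection{Secret guidelines}

In a \emph{mechanism with secret guidelines}, the regulator draws a random variable $\sigma$ with finitely many values. It selects a fraction $\varepsilon$ of the population at random, which we call the panel. The members of the panel are told $\sigma$, and they receive a guideline $\tilde\lambda(\sigma)$ and a constant payment. The other agents do not observe $\sigma$. They face a self-report mechanism in which $\sigma$ replaces $\theta$ in the payments.

An equilibrium consists of forces $m(\sigma)$, a law $P\in\Sigma$ minimizing \eqref{eq:J}, and for each $\sigma$ a best response of the panel to $m(\sigma)$, with state flow $\tilde p(\sigma)$, such that
\begin{equation}\label{eq:panel}
m_t(\sigma)=(1-\varepsilon)\,b_t\big(p_t(P,m(\sigma))\big)+w_t(\sigma),\qquad w_t(\sigma):=\varepsilon\sum_i\beta_i\tilde\lambda_t^{(i)}(\sigma)\,\tilde p_t(\sigma)(i).
\end{equation}
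The costs $c_0$ and $C_0$ are evaluated at $(1-\varepsilon)p+\varepsilon\tilde p$, and the cost of the guidelines is $(1-\varepsilon)f_0(t,\lambda_t)+\varepsilon f_0(t,\tilde\lambda_t)$. The participation constraint applies to both groups. We denote by $\Vsec(\varepsilon,L)$ the regulator's value over such mechanisms with stake at most $L$. The regulator observes neither individual health nor any aggregate statistic of the epidemic.

\begin{theorem}\label{thm:secret}
Assume Hypotheses~\ref{hyp:epi} and \ref{hyp:cost} with $\theta\equiv1$. There is a constant $C$ such that, for all $\varepsilon\in(0,\frac12]$ and $L\ge C/\varepsilon$,
\[
\Vobs-C\varepsilon\ \le\ \Vsec(\varepsilon,L)\ \le\ \Vobs+C\varepsilon+C(\varepsilon L)^{-1/9}.
\]
\end{theorem}

\subsection{Construction of the mechanism}
\label{sec:construction}

Fix a target $(\lambda,a)$ and a reference force $m^\circ$. If contacts were observable, the regulator could pay each susceptible agent an allowance $B$ and charge a tax $k_t\alpha_t$, both per unit of time. To find the right tax, let $u$ solve the linear system
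\begin{equation}\label{eq:u}
-\dot u_t(S)=\tfrac c2\big((\lambda_t^{(S)})^2-a_t^2\big)-B,\qquad -\dot u_t(i)=g(i)+(Qu_t)(i)\quad(i\ne S),\qquad u_T=0,
\end{equation}
and set
\begin{equation}\label{eq:k}
k_t:=c\,(\lambda^{(S)}_t-a_t)-m^\circ_t\,\big(u_t(\iota)-u_t(S)\big).
\end{equation}
Lemma~\ref{lem:tax} shows that $a$ is then optimal for the agents, and that $B$ can be chosen so that $k\le B$.

The mechanism collects this tax in expectation without observing anything. Let $h=T/n$ be small. Split each window $W_j=[(j-1)h,jh]$ into a final part $J_j'$ of length $h^2$ and the rest $J_j$. The secret $\sigma=(\sigma_j,\sigma'_j)_{j\le n}$ consists of $2n$ independent uniform signs. With $\delta:=\varepsilon h$, the guidelines of the panel are chosen so that
\begin{equation}\label{eq:mark}
m_t(\sigma)=\begin{cases}m^\circ_t+\delta\sigma_jk_t,&t\in J_j,\\ m^\circ_t-\delta\sigma'_j,&t\in J'_j.\end{cases}
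\end{equation}
The answer yes to question $j$ pays
\begin{equation}\label{eq:pay}
\xi_j(\sigma)=n\Big(Bh+\frac{\sigma_j}{\delta}+K\Big(\frac{\sigma_j'}{\delta}-h^2\Big)\Big),\qquad K:=K_0h^{-5/2},
\end{equation}
where $K_0$ is a large constant.

The first term in \eqref{eq:pay} is the allowance. The second is the tax: for an agent who remained susceptible, the conditional mean of $\sigma_j/\delta$ is close to $-\int_{J_j}k_t\alpha_tdt$. An agent who was infected during $J_j$ may expect to gain from this bet, and the third term keeps such agents away. It costs almost nothing to an agent who was fully exposed during $J_j'$ and escaped infection. It costs $Kh^2$ to an agent who was not susceptible then, and who therefore knows nothing about $\sigma'_j$.

\section{The SIR example: large stakes are necessary}
\label{sec:SIR}

We return to the Stackelberg game of \cite[Section 4.2]{ACDL}. Here $E=\{S,I,R\}$ and $\iota=I$. The transitions $I\to R$ and $R\to S$ have rates $\gamma>0$ and $\eta\ge0$, and $\beta_I=\beta>0$, $\beta_R=0$. The costs are
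\[
g=c_I\one_I,\qquad c_0(t,p)=c_{\mathrm{Inf}}\,p(I)^2,\qquad C_0=0,\qquad f_0(t,\lambda)=\sum_i\frac{\bar\beta^{(i)}}2\big(\lambda^{(i)}-\bar\lambda^{(i)}\big)^2,
\]
with $c_I\ge0$, $\bar\beta\in\mathbb R_+^3$ and $\bar\lambda\in[0,1]^3$.

\begin{theorem}\label{thm:gap}
In this example let $\theta\equiv1$, and assume that $c_{\mathrm{Inf}}$ and the numbers $p^0(i)$, $\bar\beta^{(i)}$, $\bar\lambda^{(i)}$ for $i\in\{S,I\}$ are positive. There is $\varrho>0$ such that
\[
\Vsec(\varepsilon,L)\ge\Vobs+\varrho\qquad\text{whenever }0\le\varepsilon(1+L)\le\varrho .
\]
In particular $\Vrep\ge\Vobs+\varrho$.
\end{theorem}

The parameters used in \cite[Section 4.2]{ACDL} satisfy these assumptions. Theorems~\ref{thm:secret} and \ref{thm:gap} locate a threshold. As $\varepsilon\to0$, the regulator's loss tends to zero if $\varepsilon L\to\infty$, and it stays bounded away from zero if $\varepsilon L\to0$.

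The value with self-reports is also discontinuous in the amount of uncertainty. For $\theta_t=1+s\tanh(Z_{1+t})$, Lemma~\ref{lem:basic} shows that $G^*$ is Lipschitz in $s\in[0,1)$. By Theorem~\ref{thm:main}, $\Vrep=G^*-\kappa$ for every $s>0$, whereas $\Vrep\ge G^*-\kappa+\varrho$ for $s=0$.

\section{Conclusions}

For risk-neutral agents and uncapped payments, the value of the Stackelberg epidemic game can be approached without access to health records. A little hidden aggregate uncertainty, natural or created by the regulator, lets one unverifiable answer per agent take their place. The reason is specific to infection: it suspends the agent's exposure, so that careless agents cannot forge the records of careful ones.

This concerns the use of tests for incentives only, since our agents already know their health. It also comes at a price. Theorem~\ref{thm:gap} shows that small uncertainty must be offset by large stakes, and we do not expect the equality of values to hold for risk-averse agents. We do not claim that the infimum is attained, that the equilibria are unique, or that the exponent $1/9$ is optimal. Models with several hidden classes of susceptibility, and a panel that can leak its instructions, are natural next steps.

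\appendix

\section{Proofs for Section~\ref{sec:model}}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{itemize}
\item[(i)] For every strategy $P$ and all forces $m,m'$,
\[
\E^P|\cE_m-\cE_{m'}|\le2\int_0^T|m_s-m'_s|\,ds,\qquad |p_t(P,m)-p_t(P,m')|\le2\int_0^t|m_s-m'_s|\,ds .
\]
\item[(ii)] $\Sigma$ is convex and compact. For each force $m$, the maps $P\mapsto P_m(R_j=1)$ and $P\mapsto p(P,m)$ are affine and continuous, the second for the uniform norm. The map $P\mapsto\cC(P,m)$ is affine and lower semicontinuous.
\item[(iii)] For bounded measurable $\vartheta,w\ge0$, the equation $m_t=\vartheta_tb_t(p_t(P,m))+w_t$ has a unique solution. For the uniform norm, it is continuous in $P$. It is Lipschitz in $(\vartheta,w)$ on bounded sets, uniformly in $P$ and $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be the number of infections. Under every strategy it is stochastically dominated by a Poisson variable of mean $T$. Moreover $\cE_m\le A^{1+N}$, with $A$ depending only on $\|m\|_\infty$ and $T$.

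(i) Suppose first that $m$ and $m'$ are bounded away from zero. Put $v=m'-m$ and $m^r=m+rv$. Then
\[
\partial_r\cE_{m^r}=\cE_{m^r}\Big(\sum_\tau\frac{v_\tau}{m^r_\tau}-\int_0^Tv_t\chi_tdt\Big).
\]
Infections have intensity $m^r\chi$ under $P_{m^r}$, so $\E^P|\partial_r\cE_{m^r}|\le2\int_0^T|v|$. Integrate over $r\in[0,1]$. For general forces, add a constant to both and let it tend to zero, using dominated convergence. The second bound follows because the restriction of $P_m$ to $\mathcal F_t$ depends only on $m|_{[0,t]}$.

(ii) A law with $X_0\sim p^0$ is a strategy if and only if, for each $\psi:E\to\mathbb R$,
\[
\psi(X_t)-\int_0^t\big((Q\psi)(X_s)+\chi_s(\psi(\iota)-\psi(S))\big)ds
\]
is a martingale. This condition is convex. The jump rates are bounded, so $\Sigma$ is tight and its limit points have no fixed times of discontinuity. The integral above is continuous on $\Omega$, so the condition passes to weak limits.

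Since $E$ is discrete, the number of jumps and their times are continuous on $\Omega$. Hence $\cE_m$ is continuous when $m$ is, and it is uniformly integrable over $\Sigma$. The cost $\int f\,dt$ is nonnegative, bounded and lower semicontinuous on $\Omega$, by weak lower semicontinuity of the $L^2$ norm. The functions $t\mapsto p_t(P,m)$ are Lipschitz uniformly in $P$. This proves the claims for continuous $m$. By (i), the general case is a limit of that one, uniformly in $P$.

(iii) By (i), the right-hand side is a Lipschitz Volterra operator of $m$. Picard iteration gives existence and uniqueness. Gronwall's lemma, together with (ii), gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\Phi:\Sigma\times\Sigma\to\mathbb R$ be convex and lower semicontinuous in its first argument. Let it be continuous in its second argument, uniformly in the first. Then some $P\in\Sigma$ minimizes $\Phi(\cdot,P)$.
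\end{lemma}

\begin{proof}
The correspondence $P'\mapsto\arg\min\Phi(\cdot,P')$ has nonempty convex values and a closed graph. On a compact convex subset of a Hausdorff locally convex space, such a correspondence has a fixed point \cite{Glicksberg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
\emph{Step 1: \eqref{eq:mimic} holds for every force.} Let $m$ belong to the open set and let $v$ be continuous. Formula \eqref{eq:lik} defines $\cE_{m+zv}$ for complex $z$. It is entire in $z$ and bounded by $A^{1+N}$ on compact sets. So both sides of \eqref{eq:mimic} at $m+zv$ are entire functions of $z$. They agree for small real $z$, hence for all $z$. This gives \eqref{eq:mimic} for all continuous forces, and Lemma~\ref{lem:basic}(i) gives it for all forces.

\emph{Step 2: there is no false yes.} Let $\Delta\subset W_j$ be another interval of the family, and let $m=1+r\one_\Delta$ with $r>0$. Almost surely, $\cE_m=1$ on the event that $X$ avoids $S$ throughout $\Delta$. Under $P^\circ$ we have $\cE_m\le e^{-r\mu|\Delta|}$ on the event that $X=S$ on $W_j$. Therefore
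\[
P(R_j=1,\ X\text{ avoids }S\text{ on }\Delta)\le P_m(R_j=1)=P^\circ_m(X=S\text{ on }W_j)\le e^{-r\mu|\Delta|}.
\]
Let $r\to\infty$. Almost every path that is not equal to $S$ throughout $W_j$ avoids $S$ on one of the countably many intervals $\Delta$. Hence
\begin{equation}\label{eq:nofalse}
\{R_j=1\}\subset A_j:=\{X=S\text{ on }W_j\}\qquad P\text{-a.s.}
\end{equation}
Now fix any force $m$. Write $p,\varphi$ and $p^\circ,\varphi^\circ$ for the flows and incidences of $P$ and $P^\circ$. By \eqref{eq:mimic} and \eqref{eq:nofalse}, $P^\circ_m(A_j)\le P_m(A_j)$. Shrinking $W_j$ to $\{T\}$ gives
\begin{equation}\label{eq:ST}
p^\circ_T(S)\le p_T(S).
\end{equation}

\emph{Step 3: $\varphi\ge\varphi^\circ$.} Let $W_j=[s,t]$, and let $m'$ equal $0$ on $W_j$ and $m$ elsewhere. On $A_j$ we have $\cE_{m'}\ge\cE_m$. By \eqref{eq:mimic} and \eqref{eq:nofalse},
\[
P^\circ_{m'}(A_j)-P^\circ_m(A_j)=\E^P\big[R_j(\cE_{m'}-\cE_m)\big]\le P_{m'}(A_j)-P_m(A_j).
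\]
Infection is the only exit from $S$, so $P_{m'}(A_j)=P_m(X_s=S)$. The right-hand side is thus the probability under $P_m$ of being susceptible at $s$ and infected during $W_j$. It is at most $\int_s^t\varphi$. The left-hand side is the same probability under $P_m^\circ$. It is at least $\int_s^t\varphi^\circ-O((t-s)^2)$, since only paths with two or more jumps in $W_j$ contribute to the difference. Summing over fine partitions gives $\int_{W_j}\varphi^\circ\le\int_{W_j}\varphi$ for all $j$. Hence $\varphi^\circ\le\varphi$ almost everywhere.

\emph{Step 4: conclusion.} By \eqref{eq:duhamel} and \eqref{eq:ST},
\[
0\le p_T(S)-p_T^\circ(S)=-\int_0^T(\varphi_s-\varphi_s^\circ)\big(1-e^{(T-s)Q}(\iota,S)\big)ds .
\]
The last factor is positive because $\iota\ne S$. By Step 3, $\varphi=\varphi^\circ$ almost everywhere, and \eqref{eq:duhamel} gives $p=p^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
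Part (ii) follows from (i) and \eqref{eq:trivial}, after choosing $\xi_0$ so that $J=\kappa$. We prove (i).

\emph{Step 1: regularization of the target.} By Lemma~\ref{lem:basic}(i) and Gronwall's lemma, the state flow and the social cost are Lipschitz in $\lambda^\circ$ for the $L^1$ norm, uniformly in $\theta$. We may therefore assume that $\lambda^\circ$ is continuous and positive.

We may also assume that $\alpha\ge\mu>0$ under $P^\circ$. To see this, enlarge the space and add an extra infection at rate $\mu(1-\alpha_t)\one_S(X_{t-})$. Before it occurs, replace $\alpha$ by $\alpha+\mu(1-\alpha)$. After it, continue from $\iota$ with the constant action $1$. The resulting law is a strategy. Given the original pair $(X,\alpha)$, no extra infection occurs with probability at least $e^{-\mu T}$. On that event $X$ is unchanged, $\alpha$ changes by at most $\mu$, and $\cE_m$ is multiplied by $e^{O(\mu)}$. So $p(\cdot,m)$ and $\cC(\cdot,m)$ change by $O(\mu)$, uniformly over bounded sets of forces. By Gronwall's lemma, the same holds for the population's state flow and social cost.

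From now on $\lambda=\lambda^\circ$, and we omit it from the notation $M(P,\theta)$.

\emph{Step 2: a penalized fixed point.} Take the intervals $W_j$ of Proposition~\ref{prop:rigid} and set
\[
d_j(P,m):=P_m(R_j=1)-P^\circ_m(X=S\text{ on }W_j),
\]
\[
\Phi_n(P,P'):=\E\Big[\cC\big(P,M(P',\theta)\big)+n\sum_{j=1}^nd_j\big(P,M(P',\theta)\big)^2\Big].
\]
By Lemma~\ref{lem:basic} and dominated convergence, Lemma~\ref{lem:fixed} applies. Let $P^n$ minimize $\Phi_n(\cdot,P^n)$. Write $m^n(\theta)=M(P^n,\theta)$ and $d^n_j(\theta)=d_j(P^n,m^n(\theta))$. Differentiating along the segment from $P^n$ to an arbitrary $P\in\Sigma$ shows that $P^n$ also minimizes
\[
P\longmapsto\E\Big[\cC(P,m^n(\theta))+2n\sum_{j=1}^nd^n_j(\theta)\,P_{m^n(\theta)}(R_j=1)\Big].
\]
By \eqref{eq:J}, $P^n$ is an equilibrium of the mechanism with intervals $W_1,\dots,W_n$ and payments $\xi_j=-2n^2d^n_j$.

The strategy $P^\circ$ with truthful answers pays no penalty in $\Phi_n$. Hence
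\begin{equation}\label{eq:pen}
\E\,\cC(P^n,m^n)+n\sum_{j=1}^n\E\big[(d^n_j)^2\big]\le\E\,\cC(P^\circ,m^n)\le C .
\end{equation}

\emph{Step 3: identification of the limit.} Along a subsequence, $P^n\to P\in\Sigma$. For each $\theta$, Lemma~\ref{lem:basic} gives $m^n(\theta)\to M(P,\theta)$ uniformly and $d^n_j(\theta)\to d_j(P,M(P,\theta))$. By \eqref{eq:pen} this limit is zero almost surely. It is continuous in $\theta$, so it vanishes on the support of $\theta$. Let $O$ be the interior of the support. Its elements are positive functions.

For $m\in C([0,T];(0,\infty))$ define $\Theta(m)_t:=m_t/b_t(p_t(P,m))$. The denominator is continuous in $t$ and bounded below, by Step 1 and \eqref{eq:b0}. So $\Theta$ is a continuous map of $C([0,T];(0,\infty))$ into itself. By uniqueness in Lemma~\ref{lem:basic}(iii), it is the inverse of $M(P,\cdot)$. Thus \eqref{eq:mimic} holds on the nonempty open set $\Theta^{-1}(O)$.

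Proposition~\ref{prop:rigid} now gives $p(P,m)=p(P^\circ,m)$ for every force $m$. In particular $M(P,\theta)=M(P^\circ,\theta)$. Therefore $p(P^n,m^n(\theta))\to p^\circ$ uniformly in $t$, for each $\theta$. By \eqref{eq:pen},
\[
\limsup_n\E\,\cC(P^n,m^n)\le\E\,\cC\big(P^\circ,M(P^\circ,\theta)\big).
\]
Dominated convergence gives (i) for a large enough $n$ in the subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bulletins}]
Guidelines and elements of $\Sigma$ are now families $\lambda(y)$ and $P(y)$ indexed by $y=(y_1,\dots,y_d)$. They are non-anticipative: if $y$ and $y'$ agree on the bulletins published up to $t$, then $\lambda(y)=\lambda(y')$ on $[0,t]$ and $P(y)=P(y')$ on $\mathcal F_t$. The non-anticipative families form a closed convex subset of a finite power of $\Sigma$, so Lemma~\ref{lem:fixed} holds for them.

Given $\theta$ and $y$, the force is $M(\lambda(y),P(y),\theta)$. The sequence $y$ has conditional probability $\pi(y|\theta)=\prod_l\pi_l(y_l|p_{t_l})$. This weight is Lipschitz in the state flow and bounded below. All costs are averaged with it, and \eqref{eq:trivial} still holds.

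We repeat the previous proof. Step 1 preserves non-anticipativity if the guidelines are smoothed by averaging over the past. In Step 2, weight the cost term of $\Phi_n$ by the probabilities $\pi(y|\theta)$ generated by $P'$, and sum the penalty over $y$ without weights. The fixed point is an equilibrium for the bounded payments $\xi_j(\theta,y)=-2n^2d^n_j(\theta,y)/\pi(y|\theta)$. Step 3 applies to each $y$ separately. The state flows, and hence the weights, converge to those of the target, and we conclude as before.
\end{proof}

\section{Proofs for Section~\ref{sec:secret}}

In this appendix and the next, $\theta\equiv1$. We set $G_0:=\inf_{\lambda,a}G(\lambda,a)$ and $\beta^*:=\max_i\beta_i$.

\begin{lemma}\label{lem:compare}
Let $P$ be a strategy and $m$ a force with $\sup_t|m_t-b_t(p_t(P,m))|\le\zeta$.
\begin{itemize}
\item[(i)] $\cG(\lambda,P,m)\ge G_0-C\zeta$.
\item[(ii)] If $a\in\mathcal A$ and $\E^{P_m}\int_0^T\one_S(X_t)(\alpha_t-a_t)^2dt\le\zeta^2$, then
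\[
\sup_t|p_t(P,m)-p_t^{\lambda,a}|+|\cG(\lambda,P,m)-G(\lambda,a)|\le C\zeta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $p=p(P,m)$. For any $a\in\mathcal A$,
\[
|\varphi_t-a_tb_t(p_t)p_t(S)|\le\zeta+\beta^*\big|\E^{P_m}[\one_S(X_t)(\alpha_t-a_t)]\big| .
\]
For (i), take $a_t=\E^{P_m}[\alpha_t\,|\,X_t=S]$, with any value when $p_t(S)=0$. Gronwall's lemma applied to \eqref{eq:ode} gives $\sup_t|p_t-p_t^{\lambda,a}|\le C\zeta$. Jensen's inequality gives $\cC(P,m)\ge\int_0^T\sum_ip_t(i)f(t,i,a_t)dt$, and (i) follows. For (ii), the Cauchy--Schwarz inequality gives $\E^{P_m}\int_0^T\one_S(X_t)|\alpha_t-a_t|dt\le\sqrt T\zeta$. We conclude by Gronwall's lemma and the Lipschitz continuity of the costs.
\end{proof}

\begin{lemma}\label{lem:tax}
There is a constant $B\ge0$, depending only on the model, with the following property. For all $\lambda$, $a$ and all forces $m^\circ\le\beta^*$, the tax \eqref{eq:k} satisfies $k\le B$ and $|k|\le C$. Moreover, with
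\[
F:=\int_0^T\big(f(t,X_t,\alpha_t)-\one_S(X_t)(B-k_t\alpha_t)\big)dt,
\]
every strategy $P$ satisfies
\begin{equation}\label{eq:square}
\E^{P_{m^\circ}}[F]=p^0\cdot u_0+\frac c2\,\E^{P_{m^\circ}}\!\int_0^T\one_S(X_t)(\alpha_t-a_t)^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_t=u_t(\iota)-u_t(S)$. The solution of \eqref{eq:u} is affine in $B$. Its slope is $-(T-t)$ in state $S$. In state $\iota$ it is $-\E[(T-t-H)^+]$, where $H$ is the hitting time of $S$ for the chain with generator $Q$ started at $\iota$. Hence $z$ is nondecreasing in $B$. For $B=0$ we have $|z|\le C_1$, with $C_1$ independent of $(\lambda,a)$. Then $B:=c+\beta^*C_1$ satisfies $k\le B$, and the bound on $|k|$ is clear.

Apply Dynkin's formula to $u_t(X_t)$ and add $F$. In a state $i\ne S$ the integrand is $\dot u(i)+(Qu)(i)+g(i)=0$. In state $S$ it is
\[
\dot u_t(S)+\tfrac c2(\lambda_t^{(S)}-\alpha_t)^2+\alpha_t(m_t^\circ z_t+k_t)-B=\tfrac c2(\alpha_t-a_t)^2,
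\]
by \eqref{eq:u} and \eqref{eq:k}. This proves \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Lemma~\ref{lem:compare}(i) with $\zeta=0$ gives $G^*\ge G_0$, and the strategies $\alpha=a$ give equality. By \eqref{eq:trivial}, it remains to show that $\Vobs\le G(\lambda,a)-\kappa$. By continuity of $G$ we may take $\lambda$ bounded away from zero. Then $m^\circ_t=b_t(p_t^{\lambda,a})$ is bounded away from zero by \eqref{eq:b0}. Consider the payment
\[
\xi_0+B\int_0^T\one_S(X_t)dt-\sum_\tau \frac{k_\tau}{m^\circ_\tau}.
\]
Facing $m^\circ$, an agent has the expected cost $\E^{P_{m^\circ}}[F]-\xi_0$. By \eqref{eq:square}, $\alpha=a$ is an equilibrium. Choose $\xi_0$ so that the participation constraint binds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secret}]
In any equilibrium $0\le w\le\varepsilon\beta^*$. So Lemma~\ref{lem:compare}(i) applies to $(P,m(\sigma))$ with $\zeta=C\varepsilon$. The participation constraints show that the regulator's cost is at least
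\begin{equation}\label{eq:account}
\E\,\cG(\lambda,P,m(\sigma))-\kappa-C\varepsilon .
\end{equation}
This proves the lower bound. When both constraints bind, the cost is at most $\E\,\cG(\lambda,P,m(\sigma))-\kappa+C\varepsilon$. We turn to the upper bound, taking $h=T/n$ below a constant that depends only on the model.

\emph{Step 1: an equilibrium.} The function $G$ is Lipschitz in $\lambda$. So we can choose $(\lambda,a)$ with $G(\lambda,a)\le G_0+C\sqrt h$ and $\lambda^{(i)}\ge\sqrt h$ for all $i$. For $P'\in\Sigma$, let $m^\circ=m^\circ(P')$ solve
\[
m^\circ_t=(1-\varepsilon)\,b_t(p_t(P',m^\circ))+\tfrac12\varepsilon b_* .
\]
By \eqref{eq:b0}, $\frac12b_*\sqrt h\le m^\circ\le\beta^*$. Define $k$ by \eqref{eq:k} and the forces $m(\sigma;P')$ by \eqref{eq:mark}. Since $\delta\le h$, for small $h$ we have
\begin{equation}\label{eq:half}
\delta\max(1,|k_t|)\le\tfrac12m^\circ_t .
\end{equation}
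Take the payments \eqref{eq:pay}. By Lemma~\ref{lem:basic}, Lemma~\ref{lem:fixed} applies to $\Phi(P,P')=J(P;m(\cdot\,;P'))$. Let $\hat P$ be the resulting fixed point. From now on $m^\circ$, $k$ and $m(\sigma)$ are those of $\hat P$.

Set $w_t(\sigma):=m_t(\sigma)-(1-\varepsilon)b_t(p_t(\hat P,m(\sigma)))$. By Lemma~\ref{lem:basic}(i),
\[
|w_t(\sigma)-\tfrac12\varepsilon b_*|\le C\delta=C\varepsilon h .
\]
Hence $0\le w\le\varepsilon b_*$ for small $h$. Give the panel the guideline $0$ in state $S$ and $w_t(\sigma)/(\varepsilon\tilde b_t)\in[0,1]$ in all other states. A susceptible member who follows it stays in $S$ at no cost, which is optimal because $f\ge0$. So the panel has the state flow $p^0e^{tQ}$, and \eqref{eq:panel} holds. We have constructed an equilibrium, and we choose the constant payments so that both participation constraints bind.

\emph{Step 2: the value of an answer.} Let $P\in\Sigma$ be arbitrary. Let $\bar\E$ be the expectation when $\sigma$ is uniform and $(X,\alpha,R)$ has conditional law $P_{m(\sigma)}$. The ratio $\cE_{m(\sigma)}/\cE_{m^\circ}$ is a product of $2n$ factors, each involving one sign. The factor involving $\sigma_j$ is
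\[
\prod_{\tau\in J_j}\Big(1+\frac{\delta\sigma_jk_\tau}{m^\circ_\tau}\Big)\exp\Big(-\delta\sigma_j\int_{J_j}k_t\chi_tdt\Big),
\]
and the one involving $\sigma_j'$ has the same form on $J_j'$ with $k$ replaced by $-1$. By Bayes' formula, the conditional means of $\sigma_j$ and $\sigma_j'$ given $(X,\alpha,R)$ are $\tanh y_j$ and $\tanh y_j'$, where
\[
y_j=\sum_{\tau\in J_j}\artanh\frac{\delta k_\tau}{m_\tau^\circ}-\delta\int_{J_j}k_t\chi_tdt,\qquad
y_j'=\delta\int_{J'_j}\chi_tdt-\sum_{\tau\in J'_j}\artanh\frac{\delta}{m_\tau^\circ}.
\]
The expected payment is therefore $\xi_0+\sum_j\bar\E[R_j\Gamma_j]$, with
\[
\Gamma_j:=Bh+\frac{\tanh y_j}\delta+K\Big(\frac{\tanh y'_j}{\delta}-h^2\Big).
\]
The best answers are $R_j=\one_{\{\Gamma_j>0\}}$, and they yield $\xi_0+\sum_j\bar\E[\Gamma_j^+]$.

\emph{Step 3: comparison with the tax.} Let $D_j:=\int_{W_j}\one_S(X_t)(B-k_t\alpha_t)dt$. By Lemma~\ref{lem:tax}, $0\le D_j\le Ch$. We claim that
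\begin{align}
\bar\E[\Gamma_j^+-D_j]&\le Ch^2&&\text{for every strategy},\label{eq:up}\\
\bar\E[\Gamma_j^+-D_j]&\ge-Ch^2&&\text{if }\alpha=1\text{ on }J_j'.\label{eq:low}
\end{align}
Let $\nu$ be the number of jumps of $X$ in $W_j$, and let $A=\sum_{\tau\in J_j}1/m^\circ_\tau$. Since $y_j'\le\delta h^2$, the last term of $\Gamma_j$ is never positive. It equals $-Kh^2=-K_0/\sqrt h$ if the agent is not susceptible during $J'_j$. By \eqref{eq:half}, the first two terms add up to at most $C(h+A)$, with $C$ independent of $K_0$. Each infection contributes at most $2/(b_*\sqrt h)$ to $A$. We can therefore fix $K_0$ so that
\begin{equation}\label{eq:deter}
\Gamma_j\le0\quad\text{if there is at most one infection in $J_j$ and $X$ avoids $S$ on $J'_j$.}
\end{equation}
We distinguish four cases.
\begin{itemize}
\item If $\nu=0$ and $X=S$ on $W_j$, the inequality $|\tanh y-y|\le|y|^3$ gives $|Bh+\delta^{-1}\tanh y_j-D_j|\le Ch^2$. Hence $\Gamma_j^+\le D_j+Ch^2$. If moreover $\alpha=1$ on $J_j'$, then $y_j'=\delta h^2$ and the last term of $\Gamma_j$ is at least $-K\delta^2h^6$. In that case $\Gamma_j^+\ge D_j-Ch^2$.
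\item If $\nu=0$ and $X\ne S$ on $W_j$, then $\Gamma_j^+=D_j=0$ by \eqref{eq:deter}.
\item If $\nu=1$, either the jump is an infection in $J_j$ and \eqref{eq:deter} applies, or $A=0$. In both cases $|\Gamma_j^+-D_j|\le Ch$.
\item If $\nu\ge2$, then $-Ch\le\Gamma_j^+-D_j\le Ch+CA(\nu-1)$.
\end{itemize}
The event $\nu\ge1$ has probability at most $Ch$. This proves \eqref{eq:low}. It also proves \eqref{eq:up} once we know that $\bar\E[A(\nu-1)]\le Ch^2$.

To see this, view $A$ and $\nu$ as increasing processes on $W_j$. The quantity $A(\nu-1)$ is a sum over pairs of distinct jumps, and it equals $\int A_{t-}d\nu_t+\int\nu_{t-}dA_t$. Under each $P_{m(\sigma)}$, the compensator of $\nu$ has density at most $C$. That of $A$ has density at most $m_t(\sigma)/m^\circ_t\le\frac32$. So both integrals have expectation at most $Ch^2$.

\emph{Step 4: conclusion.} The variable $F=\int_0^Tf\,dt-\sum_jD_j$ is bounded. By Lemma~\ref{lem:basic}(i), $|\bar\E[F]-\E^{P_{m^\circ}}[F]|\le C\delta\le Ch$. Summing \eqref{eq:up} over $j$ gives
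\[
J(\hat P;m(\cdot))+\xi_0\ge\E^{\hat P_{m^\circ}}[F]-Ch .
\]
Let $P^*$ use $\alpha=a$ on the intervals $J_j$, $\alpha=1$ on the intervals $J'_j$, and the best answers. The intervals $J_j'$ have total length $Th$. By \eqref{eq:low} and \eqref{eq:square},
\[
J(P^*;m(\cdot))+\xi_0\le p^0\cdot u_0+Ch .
\]
Since $\hat P$ is a best response, \eqref{eq:square} yields
\[
\E^{\hat P_{m^\circ}}\!\int_0^T\one_S(X_t)(\alpha_t-a_t)^2dt\le Ch .
\]
Apply Lemma~\ref{lem:compare}(ii) to $(\hat P,m^\circ)$ with $\zeta=C(\varepsilon+\sqrt h)$, and then Lemma~\ref{lem:basic}(i). For every $\sigma$ we get $\cG(\lambda,\hat P,m(\sigma))\le G_0+C(\varepsilon+\sqrt h)$. So the regulator's cost is at most $\Vobs+C(\varepsilon+\sqrt h)$.

By \eqref{eq:pay}, the stake is at most $C_2h^{-9/2}/\varepsilon$ for a constant $C_2$. Take the largest $n$ for which this is at most $L$. If $\varepsilon L$ is large enough, then $h$ is as small as was required above, and $\sqrt h\le C(\varepsilon L)^{-1/9}$.
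\end{proof}

\section{Proof for Section~\ref{sec:SIR}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Consider a mechanism with stake at most $L$ and an equilibrium $(P,m(\sigma))$ satisfying the participation constraints. Put $\zeta=\sqrt{\varepsilon(1+L)}$ and assume $\zeta\le1$.

\emph{Step 1: the payments have little effect.} Let $m=M(\lambda,P,1)$. By \eqref{eq:panel} and Lemma~\ref{lem:basic}(iii), $\|m(\sigma)-m\|_\infty\le C\varepsilon$. Replacing $m(\sigma)$ by $m$ in \eqref{eq:J} thus changes the cost of any element of $\Sigma$ by at most $C\zeta^2$. After this replacement the expected payment is at most $\xi_0+\frac1n\sum_j(\E\,\xi_j)^+$. Constant answers attain this bound, whatever the strategy. Hence
\[
\cC(P,m)\le\inf_{P'}\cC(P',m)+C\zeta^2 .
\]
Let $v$ be the value function of an agent who faces $m$ and receives no payment, and let $z=v(I)-v(S)$. Then $v_T=0$ and
\begin{gather*}
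-\dot v(S)=\min_{a\in[0,1]}\big\{\tfrac c2(\lambda^{(S)}-a)^2+amz\big\},\\
-\dot v(I)=c_I+\gamma(v(R)-v(I)),\qquad-\dot v(R)=\eta(v(S)-v(R)).
\end{gather*}
Let $\hat a_t$ be the minimizer. Dynkin's formula and strong convexity give $\E^{P_m}\int_0^T\one_S(X_t)(\alpha_t-\hat a_t)^2dt\le C\zeta^2$. Write $\hat p=p^{\lambda,\hat a}$ and $\hat m_t=b_t(\hat p_t)$. By Lemma~\ref{lem:compare}(ii) and \eqref{eq:account}, we have $\|m-\hat m\|_\infty\le C\zeta$, and the regulator's cost is at least $G(\lambda,\hat a)-\kappa-C\zeta$. It remains to bound $G(\lambda,\hat a)-G_0$ from below by a positive constant, for all small $\zeta$.

\emph{Step 2: an improvement near the horizon.} Write $r=T-t$. We have $v=O(r)$ and $|\dot v(S)|\le m|z|$. Hence $v(S)=O(r^2)$ and $z=c_Ir+O(r^2)$. It follows that
\begin{equation}\label{eq:private}
c\,|\lambda^{(S)}_t-\hat a_t|\le m_t|z_t|\le c_Im_tr+Cr^2 .
\end{equation}
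Let $\ell>0$ be small, and let $D$ be the set of $t\in[T-\ell,T]$ at which $\lambda_t^{(i)}\ge\bar\lambda^{(i)}/2$ for both $i=S$ and $i=I$. Below, $c_1$ and $c_2$ are positive constants depending only on the model.

Suppose first that $|D|\le\ell/2$. Replace $(\lambda,\hat a)$ by $(\bar\lambda,\bar\lambda^{(S)})$ on $[T-\ell,T]$. This lowers $\int f_0\,dt$ by at least $c_1\ell$ and removes the agents' quadratic cost on that interval. It changes the other costs by $O(\ell^2)$. Hence $G(\lambda,\hat a)\ge G_0+c_1\ell/2$ for small $\ell$.

Suppose now that $|D|>\ell/2$. Every solution of \eqref{eq:ode} satisfies $p_t(I)\ge i_0:=p^0(I)e^{-\gamma T}$ and $p_t(S)\ge p^0(S)e^{-\beta T}$. On $D$ we have $\hat m\ge m_*:=\beta\bar\lambda^{(I)}i_0/2$. Let
\[
q:=c_{\mathrm{Inf}}\,i_0\,m_*,\qquad\omega_t:=\frac{2q}c\,r\,\one_D(t),\qquad a':=\hat a-\omega .
\]
By \eqref{eq:private}, $a'\in\mathcal A$ for small $\ell$. For $t\ge T-\ell$ put $x_t=\int_{T-\ell}^t\omega_s\hat m_s\hat p_s(S)ds$ and $\Delta_t=p_t^{\lambda,a'}-\hat p_t$. Since $x$ is nondecreasing, Gronwall's lemma gives $|\Delta_t|\le Cx_t$, and then $\Delta_t(I)=-x_t+O(\ell x_t)$.

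When $\hat a$ is replaced by $a'$, the running cost $c_Ip(I)+c_{\mathrm{Inf}}p(I)^2$ therefore changes by at most $-(c_I+2c_{\mathrm{Inf}}i_0-C\ell)x_t$. The agents' quadratic cost changes by
\[
\hat p_t(S)\,\omega_t\big(c(\lambda_t^{(S)}-\hat a_t)+\tfrac c2\omega_t\big)+O(\ell^2x_t).
\]
By Fubini's theorem, $\int_{T-\ell}^Tx_tdt=\int_Dr\,\omega_t\hat m_t\hat p_t(S)dt$. Using \eqref{eq:private}, we obtain
\[
G(\lambda,a')-G(\lambda,\hat a)\le\int_D\hat p_t(S)\,\omega_t\,r\,\Big(c_I(m_t-\hat m_t)+q-2c_{\mathrm{Inf}}i_0\hat m_t+C\ell\Big)dt .
\]
The bracket is at most $-q+C(\zeta+\ell)$, which is at most $-q/2$ for small $\zeta$ and $\ell$. Since $\int_Dr^2dt\ge\ell^3/24$, we get $G(\lambda,\hat a)\ge G_0+c_2\ell^3$.

Fix $\ell$ small enough for both cases, and then take $\zeta$ small. By Proposition~\ref{prop:det}, this proves the bound on $\Vsec(\varepsilon,L)$. The case $\varepsilon=0$, with $L$ arbitrary, gives the bound on $\Vrep$.
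\end{proof}

\end{document}
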